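\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmrk}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Hyb}{\mathsf{Hyb}}
\newcommand{\bb}{\bm\beta}
\newcommand{\eps}{\varepsilon}

\title{The Price of Virtual Dummies: An Exact Trade-off Between Samples and Revealed Projections in Gaussian-Design Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual dummies make false discovery rate (FDR) control scalable because forward selectors see the design only through a limited number of projections. We determine the statistical price of this limitation in the linear model with i.i.d.\ Gaussian design, Gaussian noise and bounded signal-to-noise ratio. A procedure may adaptively request $K$ products $\bm X^\top\bm u$ and $M$ products $\bm X\bm v$, with unlimited computation, and $K$ may be any fraction of the sample size $n$. We require $M=o(n)$, or allow $M=O(n)$ if the signal is sufficiently sparse. For squared error, the $K$ projections are then worth $K$ fully observed samples plus one noisy copy of the coefficient vector. A scalar recursion gives the optimal error for any prior on such signals, unless its largest fixed point is degenerate. For $k$ equal effects among $p$ predictors, with $k\to\infty$, $k=o(p)$, $n\asymp k\log(p/k)$ and fixed heritability $h$, the phase boundary is the line
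\[
(n-K)\,h+K\log\frac1{1-h}=2k\log\frac pk .
\]
Above it, power tends to one with vanishing FDR. Below it, the power of every procedure is asymptotically at most its FDR. This gives the matrix--vector complexity of the problem, with its exact constant, throughout the conjectured hard phase.
\end{abstract}

\section{Introduction}

In 1952, Hestenes and Stiefel \cite{HS} published a method for solving linear systems that needs the matrix only in order to multiply it by vectors. Six decades later, that property helped bring mixed-model association analysis to large genetic cohorts \cite{Loh}. For linear systems, much is known about how accuracy grows with the number of products. This paper asks the corresponding question for variable selection.

We work with the model
\begin{equation}\label{eq:model}
\bm y=\bm X\bb+\sigma\bm\epsilon,\qquad \|\bb\|^2+\sigma^2\le1,
\end{equation}
where $\bm X\in\R^{n\times p}$ and $\bm\epsilon\in\R^n$ have independent $\N(0,1)$ entries and $\sigma\in(0,1)$ is fixed.

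The T--Rex selector \cite{TRex} calibrates its FDR by letting synthetic null predictors compete with the real ones in a forward selection. Koka, Machkour, Palomar and Muma \cite{VD} noticed that such a selection sees an unselected column only through its projections onto a few adaptively chosen directions. If $K$ directions are revealed, a dummy can be stored as $K$ numbers in place of $n$.

The real predictors are seen through the same $K$ directions. The property that saves memory therefore also withholds data. How much power is lost at a given ratio $K/n$, and could a better choice of directions recover it?

The two extremes are familiar. Take $k$ equal effects that together explain a fraction $h$ of the response variance. With the whole design, about $2k\log(p/k)/\log\frac1{1-h}$ samples are needed. With the single projection $\bm X^\top\bm y$, about $2k\log(p/k)/h$ are needed. The range in between is conjectured to be computationally hard. We find the exact answer for every value of $K/n$.

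\subsection{Contributions}
All results concern model~\eqref{eq:model}. The lower bounds restrict the number of products $\bm X\bm v$ as in Assumption~\ref{ass} below.
\begin{enumerate}
\item \textbf{The value of a projection.} Suppose a procedure reaches squared error $m$ with $K$ projections. Then nearly the same error can be reached from $K$ samples and one observation of $\bb$ in Gaussian noise, with precision about $(n-K)/(\sigma^2+m)$ (Theorem~\ref{thm:sim}). The reduction does not use a prior.
\item \textbf{The optimal error.} A converse construction shows that this accounting is exact. For $K/n\to\kappa<1$, the optimal error is the largest fixed point of a scalar map, provided that point is nondegenerate (Theorem~\ref{thm:fp}).
\item \textbf{A sharp boundary for selection.} For sparse signals with equal effects, we obtain the linear phase boundary stated in the abstract (Theorem~\ref{thm:sparse}). It yields the number of matrix--vector products, of either kind, that is necessary and sufficient for nontrivial power (Corollary~\ref{cor}).
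\end{enumerate}

\subsection{Related Work}
The closest results are those of Celentano, Montanari and Wu \cite{CMW} and Montanari and Wu \cite{MW}. They show that Bayes approximate message passing (AMP) is optimal among first-order methods with a constant number of iterations. Our subject is the range $K\asymp n$, in which that benchmark can be beaten and the optimal performance changes with $K/n$. Adaptive matrix--vector lower bounds are known for eigenvector problems and linear systems \cite{SER,BHSW,DEM}. Another line of work measures complexity by polynomial degree; see \cite{FP} for sparse regression and \cite{FJSW} for the optimality of AMP at degree $o(n)$. We know of no earlier exact trade-off between samples and matrix--vector products in regression.

The gap between the two thresholds above is studied in \cite{Wai,GZ}. Reeves, Xu and Zadik \cite{RXZ} proved the all-or-nothing transition at the lower threshold for $k\le p^{1/2-c}$ and large signal-to-noise ratio; see also \cite{LBM}. Our Lemma~\ref{lem:aon} follows the area-theorem reasoning that they describe.

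Several tools are borrowed. Lemma~\ref{lem:seq} is a form of Gaussian conditioning \cite{Bol,BM}, which is used for lazy sampling in \cite{Lu,VD}. Lemma~\ref{lem:code} uses Maurey's empirical method \cite{Pis}. The converse construction is related to the orthogonalized AMP of \cite{MW}. The main new step is Algorithm~1, which answers linearly many adaptive projections from $K$ samples with a total discrepancy that is an arbitrarily small multiple of $n$.

\subsection*{Notation}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. For a subspace $\V$, we write $\bm P_\V$ and $\bm P_\V^\perp$ for the projectors onto $\V$ and its complement. Limits are taken as $n\to\infty$, and $p,k,K,M$ may depend on $n$. For a selected set, FDP is the fraction of its elements that are inactive (zero for the empty set). TPP is the fraction of active variables that it contains. Their expectations are the FDR and the power.

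\section{Preliminaries}

A \emph{$(K,M)$-procedure} receives $\bm y$ and an independent random seed. It may request at most $K$ \emph{projections} $\bm X^\top\bm u$ and at most $M$ \emph{fits} $\bm X\bm v$, in any order. Each request, and the final output, is an arbitrary measurable function of what has been seen. Reading a selected column is a fit, and dummies are part of the seed. Appendix~\ref{app:A} lists examples. We always take $K\le n$.

\begin{assumption}\label{ass}
The signal lies in a set $\Theta_n\subset\{\bb:\|\bb\|^2\le1-\sigma^2\}$, and one of the following holds.
\begin{enumerate}
\item[\textbf{(F)}] \textbf{Few fits:} $M=o(n)$.
\item[\textbf{(S)}] \textbf{Sparse signals:} $\|\bb\|_1\le\sqrt k$ on $\Theta_n$, where $k\le p$, $k\to\infty$,
\[
k\log(ep/k)=O(n),\qquad k\log(e+M/k)=o(n).
\]
\end{enumerate}
\end{assumption}

The $\ell_1$ bound holds for $k$-sparse signals. If $k=o(n)$, the last condition holds for every $M=O(n)$.

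Our benchmark is the nonadaptive \emph{hybrid experiment} $\Hyb(K,\gamma)$. It consists of a sample $D$ of $K$ observations from \eqref{eq:model} and a vector $\bm Y\sim\N(\sqrt\gamma\,\bb,\bm I_p)$, independent given $\bb$. By adding noise one can lower $\gamma$, or split $\bm Y$ into two independent copies whose precisions sum to $\gamma$.

\subsection{Filtration of a Matrix--Vector Procedure}
By Gram--Schmidt, we may take the directions $\bm u_j$ to be orthonormal, and likewise the $\bm v_i$. Let $\U$ and $\V$ be the spans of those used so far. The new information in an answer is
\[
\bm z=\bm P_\V^\perp\bm X^\top\bm u\quad\text{for a projection},\qquad
\bm\xi=\bm P_\U^\perp\bm X\bm v\quad\text{for a fit}.
\]
The remaining components are determined by earlier answers. Let $\F_t$ be generated by $\bm y$, the seed and the first $t$ answers. For fixed $\bb$, put $b_i=\langle\bm v_i,\bb\rangle$, $\bb_\perp=\bm P_\V^\perp\bb$, and
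\begin{equation}\label{eq:state}
s^2=\sigma^2+\|\bb_\perp\|^2,\quad
\bm r=\bm P_\U^\perp\Bigl(\bm y-\sum_ib_i\bm\xi_i\Bigr),\quad
\bm w=\frac{\bm r}{s^2},\quad
\bm C=\bm P_\V^\perp-\frac{\bb_\perp\bb_\perp^\top}{s^2}.
\end{equation}
A subscript $0$ marks initial values, and a subscript $+$ marks values after the next answer. Note that $\sigma^2\le s^2\le1$ throughout.

\section{Sequential Sampling of the Real Design}

\subsection{The Role of the Residual}
A virtual dummy is independent of the response, whereas the real design is not. The dependence is carried entirely by the scaled residual $\bm w$.

\begin{lem}[Transition laws]\label{lem:seq}
Fix $\bb$ and condition on $\F_t$.
\begin{enumerate}
\item A projection along $\bm u$ returns $\bm z\sim\N(a\bb_\perp,\bm C)$ with $a=\langle\bm u,\bm w\rangle$, and $\bm w_+=\bm w-a\bm u$.
\item A fit along $\bm v$ returns $\bm\xi=b\bm w+\rho\bm g$, where $b=\langle\bm v,\bb\rangle$, $\bm g\sim\N(\bm0,\bm P_\U^\perp)$, $s_+^2=s^2-b^2$ and $\rho=s_+/s$. Moreover,
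\[
\bm w_+=\bm w+\delta\bm g,\qquad \delta=-\frac b{ss_+},\qquad \delta^2=\frac1{s_+^2}-\frac1{s^2}.
\]
\end{enumerate}
The same holds if $\bm y$ is any fixed vector and the rows of $\bm X$ are independent $\N(y_i\bb/s_0^2,\bm C_0)$.
\end{lem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

One can view $\|\bm w\|^2$ as a budget. A projection spends $a^2$ of it. A fit replenishes it by about $\delta^2\dim\U^\perp$. The law of a projection depends on its direction only through $a$.

\subsection{Answering Projections from a Small Pool}
This suggests answering projections from a \emph{pool} of only $K+1$ rows, by choosing a direction in the pool with the same value of $a$. The pool has about $n-K$ fewer unrevealed dimensions than the full design. Its budget therefore falls behind by about $(n-K)/s^2$. While the error of the procedure exceeds $m$, this deficit is at most $(n-K)/(\sigma^2+m)$. It can be paid in advance by one row with a very large response, and such a row is essentially the vector $\bm Y$.

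To follow the budget we need the unknown numbers $b_i$. They can be guessed from a short list. A \emph{code} is a measurable map that assigns a real number to every finite orthonormal sequence in $\R^p$.

\begin{lem}[Short codes]\label{lem:code}
Under Assumption~\ref{ass} there is a constant $C_1$ with the following property. For every $\eta\in(0,1)$ and all large $n$, there are a set $\mathcal C$ of at most $e^{C_1\eta n}$ codes and, for each $\bb\in\Theta_n$, a random code $f_{\bb}$. For every orthonormal sequence $(\bm v_i)$ of length at most $M+1$, the numbers $\tilde b_i=f_{\bb}(\bm v_1,\dots,\bm v_i)$ satisfy:
\begin{enumerate}
\item $\E\sum_i(\tilde b_i-b_i)^2\le\eta^2$;
\item for every realization of $f_{\bb}$, some $c\in\mathcal C$ has $c(\bm v_1,\dots,\bm v_i)=\tilde b_i$ for all $i$.
\end{enumerate}
The code $c$ may depend on the whole sequence.
\end{lem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

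Primes refer to the pool, and tildes to quantities computed from a code. Each $\bm g$ in the algorithm is a fresh standard Gaussian vector.

\paragraph{Algorithm 1 (Pool simulator).}
The inputs are a sample $D$ with responses $\bm y_D$, a vector $\bm Y_1$ of precision $\gamma_1$, a code $c$, a guess $\tilde s^2$ for $s_0^2$, and a small $\theta>0$.
\begin{enumerate}
\item \emph{Start.} Put $\bm x_0=\sqrt{1-\theta}\,\bm Y_1+\sqrt\theta\,\bm g$. Stack $\bm x_0^\top$ on the design rows of $D$ to form $\bm X'$. Set $\tilde{\bm r}'=(\sqrt{\gamma_1}\tilde s^2,\bm y_D)$ and $\U'=\{\bm0\}$. Draw $\bm y\sim\N(\bm0,\tilde s^2\bm I_n)$, set $\tilde{\bm r}=\bm y$, and start the procedure on $\bm y$.
\item \emph{Fit along $\bm v_i$.} Put $\tilde b_i=c(\bm v_1,\dots,\bm v_i)$ and record the candidate $\sum_{l\le i}\tilde b_l\bm v_l$. Put $\tilde s_+^2=\tilde s^2-\tilde b_i^2$, and quit if this is below $\sigma^2/2$. Otherwise answer
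\[
\bm\xi\sim\N\bigl(\tilde b_i\tilde{\bm r}/\tilde s^2,\ (\tilde s_+^2/\tilde s^2)\bm P_\U^\perp\bigr).
\]
Compute $\bm\xi'=\bm P_{\U'}^\perp\bm X'\bm v_i$. Subtract $\tilde b_i\bm\xi$ from $\tilde{\bm r}$ and $\tilde b_i\bm\xi'$ from $\tilde{\bm r}'$, and replace $\tilde s$ by $\tilde s_+$.
\item \emph{Projection along $\bm u$.} Choose a unit vector $\bm u'\perp\U'$ with
\begin{equation}\label{eq:match}
\langle\bm u',\tilde{\bm r}'\rangle=\langle\bm u,\tilde{\bm r}\rangle,
\end{equation}
or any unit vector $\bm u'\perp\U'$ if this is impossible. The choice uses only $\U'$, $\tilde{\bm r}'$ and $\langle\bm u,\tilde{\bm r}\rangle$. Compute $\bm z'=\bm P_\V^\perp\bm X'^\top\bm u'$ and answer
\[
\bm z=\sqrt{1-\theta}\,\bm z'+\sqrt\theta\,\bm P_\V^\perp\bm g .
\]
Add $\bm u'$ to $\U'$. Remove from $\tilde{\bm r}$ and $\tilde{\bm r}'$ their components along $\bm u$ and $\bm u'$.
\end{enumerate}

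The noise level $\theta$ makes runs on the same pool differ from each other. Among $e^{cn}$ runs, with $c$ as small as we like, one reproduces a success of the real procedure. A small reserve of precision then identifies a candidate that is nearly as good.

\begin{thm}[Reduction to the hybrid experiment]\label{thm:sim}
Let Assumption~\ref{ass} hold, and fix $m\ge0$ and $\eps>0$. Consider any sequence of $(K+o(n),M)$-procedures with outputs $\hat{\bb}$. There are randomized estimators $\check{\bb}$ in
\[
\Hyb\Bigl(K,\ \frac{n-K}{\sigma^2+m}+\eps n\Bigr)
\]
such that, for all large $n$ and every $\bb\in\Theta_n$,
\[
\Pr_{\bb}\bigl(\|\check{\bb}-\bb\|^2\le m+\eps\bigr)\ \ge\
\Pr_{\bb}\bigl(\|\hat{\bb}-\bb\|^2\le m\bigr)-\eps .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\section{Asymptotic Analysis of the Optimal Error}

Let $\bb$ have an arbitrary prior on $\Theta_n$, and let $K/n\to\kappa\in[0,1)$. A sequence of estimators \emph{attains} $m$ if its squared error is at most $m$ with probability tending to one. Let $\mathsf e(g)$ be the infimum of the levels attained in $\Hyb(K,gn)$, and define
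\[
\mathsf T(m)=\lim_{m'\downarrow m}\ \mathsf e\Bigl(\frac{1-\kappa}{\sigma^2+m'}\Bigr).
\]
This map is nondecreasing and right-continuous, with values in $[0,1]$. Its iterates, started at $1$, therefore decrease to its largest fixed point $m^+$. Put
\[
m^-=\sup\{m\ge0:\mathsf T(m)>m\},\qquad \sup\varnothing=0 .
\]
Then $m^-\le m^+$. We call the fixed point \emph{nondegenerate} if equality holds. This is the case when $m^+=0$, and when the graph of $\mathsf T$ crosses the diagonal at $m^+$.

\begin{thm}[Optimal error with $\kappa n$ projections]\label{thm:fp}
In this setting:
\begin{enumerate}
\item Under Assumption~\ref{ass}, no sequence of $(K+o(n),M)$-procedures attains a level $m<m^-$.
\item Every level $m>m^+$ is attained by $(K+J,J)$-procedures, with $J$ independent of $n$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

In the nondegenerate case, an optimal procedure can thus spend all but a bounded number of its projections on reading the first $K$ rows. The choice among linearly many adaptive directions reduces to a nonadaptive estimation problem. For $K=0$, the recursion has the form of the state evolution of Bayes AMP.

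\begin{rmrk}[Correlated predictors]
Suppose the rows of $\bm X$ are $\N(\bm0,\bm\Sigma)$ with $\bm\Sigma\succ0$ known. Products with $\bm X$ and with $\bm X\bm\Sigma^{-1/2}$ are then interchangeable. Under \textbf{(F)}, both theorems apply to the parameter $\bm\Sigma^{1/2}\bb$, with no condition on the spectrum of $\bm\Sigma$.
\end{rmrk}

\section{Variable Selection and FDR Control with Limited Projections}\label{sec:sparse}

Fix $h\in(0,1)$ and put $\sigma^2=1-h$. Let $\bb$ equal $\sqrt{h/k}$ on a uniformly random set of $k$ coordinates and zero elsewhere. Throughout this section,
\[
k\to\infty,\qquad k=o(p),\qquad \Hc=k\log(p/k),\qquad \Lambda=\log\frac1{1-h}>h .
\]
Here the hybrid experiment can be solved explicitly.

\begin{lem}[All or nothing]\label{lem:aon}
Suppose that $K/\Hc$ and $\gamma/\Hc$ converge to finite limits, and let $I=\lim(K\Lambda+\gamma h)/(2\Hc)$. In $\Hyb(K,\gamma)$:
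\begin{enumerate}
\item if $I>1$, the maximum likelihood support misses $o(k)$ active variables in probability;
\item if $I<1$, then $\E\|\E[\bb\mid D,\bm Y]\|^2\to0$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\begin{thm}[Phase boundary]\label{thm:sparse}
Let $n/\Hc\to\nu\in(0,\infty)$ and $K/n\to\kappa\in[0,1]$.
\begin{enumerate}
\item If $\nu[(1-\kappa)h+\kappa\Lambda]>2$, some $(K+1,0)$-procedure has $\mathrm{FDP}\to0$ and $\mathrm{TPP}\to1$ in probability.
\item If $\nu[(1-\kappa)h+\kappa\Lambda]<2$ and $M\le k(p/k)^{o(1)}$, every $(K,M)$-procedure has
\[
\mathrm{TPP}\cdot(1-\mathrm{FDP})\to0\quad\text{in probability}.
\]
In particular, its power is at most its FDR plus $o(1)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

Power $\alpha$ at FDR level $\alpha$ requires no data, since one may select everything with probability $\alpha$. Part~2 therefore rules out any nontrivial selection. Its condition on $M$ includes all $M=O(n)$, which gives the following.

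\begin{cor}[Exact matrix--vector complexity]\label{cor}
Let $n/\Hc\to\nu\in(2/\Lambda,\,2/h)$, fix $\eps\in(0,1)$, and put
\[
K^\star=\frac{2k\log(p/k)-nh}{\log\frac1{1-h}-h}.
\]
With $(1+\eps)K^\star$ products, power tending to one is achievable with vanishing FDR. With at most $(1-\eps)K^\star$ adaptive products by $\bm X$ or $\bm X^\top$, power is at most the FDR plus $o(1)$.
\end{cor}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

\paragraph{Example at unit signal-to-noise ratio.}
Take $h=1/2$. The critical sample size is $2.89\,\Hc$ with the full design, $3.35\,\Hc$ for $K=n/2$, and $3.85\,\Hc$ for $K=n/10$. It equals $4\,\Hc$ whenever $1\le K=o(n)$. A large memory saving thus costs about $39\%$ more samples than exhaustive search. Most of that cost is already incurred at a tenfold saving.

\section{Conclusion}

The number of revealed directions governs both the memory of virtual dummies and the power of the selector that uses them. In the model of Section~\ref{sec:sparse}, each revealed direction contributes $\frac12\log\frac1{1-h}$ nats and each unrevealed one contributes $h/2$. Selection becomes possible when the total exceeds the entropy of the support. Adaptive choice of directions does not improve this rate.

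The results count access to the design and make no claim about running time. The procedures attaining the bounds may use exhaustive search. Three cases are not covered: dense signals with a number of fits proportional to $n$, non-Gaussian designs, and generalized linear responses.

\appendix
\section{Scope of the Query Model}\label{app:A}

Orthogonal matching pursuit, LARS and the Lasso homotopy use one projection and at most one fit per step, after the initial projection $\bm X^\top\bm y$. Score-based selectors use one projection per score direction. For the T--Rex selector the counts add up over the random experiments, whatever the number of dummies. Gradient methods, iterative thresholding and AMP use one product of each kind per iteration. Row subsampling and linear sketching are nonadaptive projections. Centering the columns costs the one projection $\bm X^\top\bm 1$.

The predictors are on their population scale. Empirical column norms and other nonlinear functions of unread columns are not supplied. A sweep of coordinate descent reads all $p$ columns and so counts as $p$ fits.

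\section{Proofs}\label{app:B}

We first prove the two lemmas behind Algorithm~1 and a standard change-of-measure bound. The theorems then follow in the order of the main text.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:seq}}]
We show by induction that, given $\F_t$, the block $\bm Z=\bm P_\U^\perp\bm X\bm P_\V^\perp$ is Gaussian with mean $\bm w\bb_\perp^\top$, and that its rows in any orthonormal basis of $\U^\perp$ are independent with covariance $\bm C$. At $t=0$ this is the conditional law of $\bm X$ given $\bm y$.

A projection reveals one row and leaves the others unchanged, which gives part~1.

A fit reveals $\bm\xi=\bm Z\bm v$. Its mean is $b\bm w$, and its coordinates in $\U^\perp$ are independent with variance $\bm v^\top\bm C\bm v=\rho^2$. Write $\bb_\perp=b\bm v+\bb_{\perp+}$. Then $\bm C\bm v=\rho^2(\bm v-b\bb_{\perp+}/s_+^2)$. By Gaussian conditioning, the new block has mean
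\[
\Bigl(\bm w-\frac b{s_+^2}(\bm\xi-b\bm w)\Bigr)\bb_{\perp+}^\top
=\frac{\bm r-b\bm\xi}{s_+^2}\,\bb_{\perp+}^\top=\bm w_+\bb_{\perp+}^\top .
\]
Its row covariance is $\bm C-\rho^{-2}\bm C\bm v\bm v^\top\bm C=\bm C_+$. The first expression for the mean also gives $\bm w_+=\bm w+\delta\bm g$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:code}}]
The number of points of $\mathbb Z^d$ with $\ell_1$ norm at most $N$ is at most
\begin{equation}\label{eq:count}
\binom{2d+N}{N}\le\bigl(e(1+2d/N)\bigr)^N .
\end{equation}

Under \textbf{(F)}, round each $b_i$ toward zero to a multiple of $\eta/\sqrt{M+1}$. The total squared error is at most $\eta^2$. The integer multipliers have $\ell_1$ norm at most $(M+1)/\eta$. Let $\mathcal C$ consist of the codes that output such a fixed sequence. By \eqref{eq:count}, $\log|\mathcal C|=o(n)$.

Under \textbf{(S)}, consider the random vector that equals $\sqrt k\,\mathrm{sign}(\beta_j)$ times the $j$th coordinate vector with probability $|\beta_j|/\sqrt k$, and is zero otherwise. An average $\bar{\bb}$ of $N$ independent copies is unbiased for $\bb$, and
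\begin{equation}\label{eq:maurey}
\mathrm{Var}\langle\bm v,\bar{\bb}\rangle\le\frac{\sqrt k}N\sum_j|\beta_j|v_j^2\qquad\text{for all }\bm v\in\R^p.
\end{equation}
Draw independently a coarse average $\bar{\bb}^0$ with $N_0=\lceil\eta k\rceil$ and a fine average $\bar{\bb}^1$ with $N_1=\lceil2k/\eta^2\rceil$. Put $\tau=\eta^3/2$. Call coordinate $j$ \emph{heavy} at step $i$ if $\sum_{l\le i}v_{lj}^2>\tau$, and \emph{light} otherwise. Define
\[
\tilde b_i=\sum_{j\text{ heavy at }i}v_{ij}\bar\beta^1_j+\sum_{j\text{ light at }i}v_{ij}\bar\beta^0_j .
\]
For each $j$, the sum of $v_{ij}^2$ over all steps is at most $1$. The sum over the steps at which $j$ is light is at most $\tau$. Applying \eqref{eq:maurey} to the two parts of each $\bm v_i$ gives
\[
\E\sum_i(\tilde b_i-b_i)^2\le k/N_1+k\tau/N_0\le\eta^2 .
\]

At most $(M+1)/\tau$ coordinates ever become heavy. List them in the order in which they do so, breaking ties by index. A code in $\mathcal C$ is specified by $\bar{\bb}^0$ and by the values of $\bar{\bb}^1$ at the successive positions of this list. These data and $\bm v_1,\dots,\bm v_i$ determine $\tilde b_i$. By \eqref{eq:count}, for large $n$,
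\[
\log|\mathcal C|\le2\eta k\log\frac{3ep}{\eta k}+N_1\log\Bigl(e+\frac{2e(M+1)}{\tau N_1}\Bigr).
\]
Condition \textbf{(S)} implies $k=o(n)$. The first term is therefore $2\eta k\log(ep/k)+o(n)$, and the second is $o(n)$.
\end{proof}

For two laws $P,Q$ of a finite random sequence, define the \emph{cost} of a step as the Kullback--Leibler divergence $\mathrm{KL}(P_t\|Q_t)$ between their transition kernels at the current history.

\begin{lem}\label{lem:cm}
If the total cost is at most $\Delta$ on an event $E$ with $P(E)>0$, then
\[
Q(E)\ge\exp\bigl(-(\Delta+1)/P(E)\bigr).
\]
Consequently, if the total cost is bounded in $P_n$-probability, then $Q_n(E_n)\to0$ implies $P_n(E_n)\to0$.
\end{lem}
\begin{proof}
Let $\bar P$ use the kernels of $P$ until the accumulated cost would exceed $\Delta$, and those of $Q$ from then on. Then $\bar P(E)=P(E)$, and the chain rule gives $\mathrm{KL}(\bar P\|Q)\le\Delta$. Data processing gives $P(E)\log(1/Q(E))-\log2\le\Delta$. For the second claim, intersect $E_n$ with the event that the cost is at most a large constant.
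\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sim}}]
We may assume $\eps\le1$. Let $\bar K=K+o(n)$, with $K\le\bar K\le n$, bound the number of projections. Append a last fit to the procedure so that $\hat{\bb}\in\V$. If $\|\hat{\bb}-\bb\|^2\le m$, then $\|\bb_\perp\|^2\le m$ at the end.

Split $\bm Y$ into independent vectors $\bm Y_1,\bm Y_2$ of precisions
\[
\gamma_1=\frac{n-K}{\sigma^2+m}+\frac{\eps n}2,\qquad\gamma_2=\frac{\eps n}2 .
\]
Let $\eta>0$ be a small constant, chosen last, and put $\theta=\sqrt\eta$. We take $8\sqrt\eta\le\sigma^2$ and $\eta\le\eps/8$. In Algorithm~1, pad $D$ to $\bar K$ observations with $\N(\bm0,\bm I_{p+1})$ vectors.

Fix $\bb\in\Theta_n$. The zero vector will always be a candidate, so in Steps 1--4 we assume $\|\bb\|^2>m$.

\medskip\noindent\textbf{Step 1: an exact version of the simulator.}
Let $\tilde s_0^2$ be $s_0^2$ rounded up to a multiple of $\eta$. Let $Q$ be the law of Algorithm~1 run with $\tilde s_0^2$ and the random code $f_{\bb}$ of Lemma~\ref{lem:code}.

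We define a second law $P$. It has the same inputs $(D,\bm Y_1,f_{\bb})$, the same updates of the tilde variables, and the same rule for $\bm u'$. Its random draws use $\bb$ and are as follows.
\begin{itemize}
\item The padding observations are drawn from \eqref{eq:model}, and $\bm y\sim\N(\bm0,s_0^2\bm I_n)$.
\item The first pool row is
\[
\bm x_0=\sqrt{\gamma_1}\bb+(\bm C_0-\theta\bm I)^{1/2}(\bm Y_1-\sqrt{\gamma_1}\bb)+\sqrt\theta\,\bm g .
\]
\item A fit is answered by $\bm\xi\sim\N(b\bm w,\rho^2\bm P_\U^\perp)$.
\item A projection is answered by
\[
\bm z=a\bb_\perp+\bm A(\bm z'-a'\bb_\perp)+\sqrt\theta\,\bm P_\V^\perp\bm g,
\qquad \bm A=(\bm I-\theta\bm C^{-1})^{1/2}\ \text{on }\V^\perp .
\]
\end{itemize}
Here $a=\langle\bm u,\bm w\rangle$ and $a'=\langle\bm u',\bm w'\rangle$. The vector $\bm w'$ is defined by \eqref{eq:state} for the pool, with response $\bm y'=(\sqrt{\gamma_1}s_0^2,\bm y_D)$. The square roots exist because $\bm C\succeq\sigma^2\bm I$ on $\V^\perp$.

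Under $P$ we have $\bm x_0\sim\N(\sqrt{\gamma_1}\bb,\bm C_0)$, so Lemma~\ref{lem:seq} applies to $(\bm X',\bm y')$. Let $\mathcal G_t$ be generated by the seed, $f_{\bb}$, $\bm y$, $\bm y'$ and the vectors $\bm\xi,\bm\xi',\bm z,\bm z'$ obtained so far. Given $\mathcal G_t$, we have $\bm z'\sim\N(a'\bb_\perp,\bm C)$. Since $\bm A\bm C\bm A+\theta\bm P_\V^\perp=\bm C$, it follows that $\bm z\sim\N(a\bb_\perp,\bm C)$. Hence, under $P$ and conditionally on $f_{\bb}$, the answers have exactly their law in the real experiment.

For the analysis, halt both processes at the first fit $\bm v_i$, just before it is answered, for which
\begin{equation}\label{eq:halt}
\|\bb\|^2-\sum_{l\le i}b_l^2\le m\qquad\text{or}\qquad\sum_{l\le i}(\tilde b_l-b_l)^2>\eta .
\end{equation}
Let $E_0$ be the event that the process halts with the first condition true and the second false. On $E_0$, the last candidate has squared error at most $m+\eta$. Lemma~\ref{lem:code} and Markov's inequality give
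\begin{equation}\label{eq:E0}
P(E_0)\ge\Pr_{\bb}(\|\hat{\bb}-\bb\|^2\le m)-\eta .
\end{equation}
Before halting, $s^2>\sigma^2+m$ and $|\tilde s^2-s^2|\le\eta+\sqrt\eta(2+\sqrt\eta)\le4\sqrt\eta$. In particular, the algorithm does not quit earlier.

In Steps 2--4, all bounds are under $P$ and hold uniformly up to the halting time. The notation $O_P(x)$ means a quantity bounded by $Cx$ outside an event of any prescribed positive probability. The constant depends only on that probability and on $\sigma$. It does not depend on $\eta$ or $\bb$.

\medskip\noindent\textbf{Step 2: the two budgets.}
Define $\bm W=\bm w+\sum_ja_j\bm u_j$, where the sum runs over past projections. Define $\bm W'$ likewise for the pool. Then
\begin{equation}\label{eq:pyth}
\|\bm W\|^2=\|\bm w\|^2+\sum_ja_j^2,\qquad\|\bm W'\|^2=\|\bm w'\|^2+\sum_ja_j'^2 .
\end{equation}
By Lemma~\ref{lem:seq}, a projection leaves $\bm W$ unchanged, and the $i$th fit adds $\delta_i\bm g_i$. The $\delta_i$ are predictable and satisfy $\sum_i\delta_i^2=s^{-2}-s_0^{-2}\le\sigma^{-2}$. So $\bm W$ is a martingale, and Doob's inequality gives $\E\max_t\|\bm W\|^2=O(n)$.

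Let $K_i$ be the number of projections preceding the $i$th fit. Then $\|\bm W\|^2-\sum_i\delta_i^2(n-K_i)$ is a martingale. Its increments have conditional variance $4\delta_i^2\|\bm w\|^2+2\delta_i^4(n-K_i)$, and the expected sum of these is $O(n)$. Also, $\|\bm W_0\|^2=n/s_0^2+O_P(\sqrt n)$. The same reasoning applies to the pool. Doob's inequality now gives
\begin{align*}
\|\bm W\|^2&=n/s_0^2+\textstyle\sum_i\delta_i^2(n-K_i)+O_P(\sqrt n),\\
\|\bm W'\|^2&=\gamma_1+\bar K/s_0^2+\textstyle\sum_i\delta_i^2(\bar K+1-K_i)+O_P(\sqrt n).
\end{align*}
The terms $K_i$ cancel in the difference. Therefore
\begin{equation}\label{eq:budget}
\|\bm W'\|^2-\|\bm W\|^2\ge\gamma_1-\frac{n-\bar K}{s^2}-O_P(\sqrt n)\ge\frac{\eps n}2-O_P(\sqrt n).
\end{equation}

\medskip\noindent\textbf{Step 3: the pool does not run out.}
Put $\tilde{\bm w}=\tilde{\bm r}/\tilde s^2$, and let $\tilde a_j=\langle\bm u_j,\tilde{\bm w}\rangle$ at the time of the $j$th projection. Let
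\[
\bm\Gamma=\sum_i(b_i-\tilde b_i)\bm\xi_i
=\sum_i(b_i-\tilde b_i)b_i\bm w_{(i)}+\sum_i(b_i-\tilde b_i)\rho_i\bm g_i ,
\]
where $\bm w_{(i)}$ is the value of $\bm w$ before the $i$th fit. By Cauchy--Schwarz, the first sum has norm at most $\sqrt\eta\max_t\|\bm W\|$. The second is a martingale with second moment at most $\eta n$. Hence $\|\bm\Gamma\|^2=O_P(\eta n)$.

We have $\tilde{\bm r}-\bm r=\bm P_\U^\perp\bm\Gamma$. Moreover, $\langle\bm u_j,\bm\Gamma\rangle$ stays constant after the $j$th projection, because all later $\bm\xi_i$ are orthogonal to $\bm u_j$. Combining these facts with
\[
\tilde{\bm w}-\bm w=(\tilde{\bm r}-\bm r)/\tilde s^2+(s^2/\tilde s^2-1)\bm w
\]
and \eqref{eq:pyth} yields
\begin{equation}\label{eq:track}
\|\tilde{\bm w}-\bm w\|^2+\sum_j(\tilde a_j-a_j)^2\le C\bigl(\|\bm\Gamma\|^2+\eta\|\bm W\|^2\bigr)=O_P(\eta n).
\end{equation}
The same bound holds for the pool. There $\bm\Gamma'$ has an additional initial term, of norm at most $\eta\sqrt{\gamma_1}$.

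Work on an event where the preceding bounds hold with fixed constants. Suppose that \eqref{eq:match} was solvable at all earlier projections. Then $\tilde a_j=\tilde a_j'$ for those projections, and \eqref{eq:track} gives
\begin{equation}\label{eq:aa}
\sum_j(a_j-a_j')^2\le C\eta n .
\end{equation}
By Cauchy--Schwarz, $|\sum_j(a_j^2-a_j'^2)|\le C\sqrt\eta\,n$. With \eqref{eq:pyth}--\eqref{eq:track}, this implies
\[
\|\tilde{\bm w}'\|^2-\|\tilde{\bm w}\|^2\ge\eps n/2-C(\sqrt\eta\,n+\sqrt n)>0
\]
for small $\eta$ and large $n$. Hence $|\langle\bm u,\tilde{\bm r}\rangle|\le\|\tilde{\bm r}'\|$. Before each of the at most $\bar K$ projections, $\U'^\perp$ has dimension at least two and contains $\tilde{\bm r}'$. So \eqref{eq:match} is solvable again. By induction, \eqref{eq:aa} holds throughout.

\medskip\noindent\textbf{Step 4: the cost of not knowing $\bb$.}
We compare the kernels of $P$ and $Q$ conditionally on the inputs $(D,\bm Y_1,f_{\bb})$. Given these inputs and the history, $\bm\xi'$ and $\bm z'$ are determined. We use the formula
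\[
\mathrm{KL}\bigl(\N(\bm\mu,\rho^2\bm I_d)\,\|\,\N(\tilde{\bm\mu},\tilde\rho^2\bm I_d)\bigr)
=\frac{\|\bm\mu-\tilde{\bm\mu}\|^2}{2\tilde\rho^2}+\frac d2\Bigl(\frac{\rho^2}{\tilde\rho^2}-1-\log\frac{\rho^2}{\tilde\rho^2}\Bigr).
\]

\emph{Start.} Each padding observation costs at most $\log(1/\sigma)$, and $\bm y$ costs $O(\eta^2n)$. The matrix $(\bm C_0-\theta\bm I)^{1/2}-\sqrt{1-\theta}\,\bm I$ has rank at most one and norm at most one. So $\bm x_0$ costs $O_P(\theta n+1/\theta)$.

\emph{Fits.} The variances $\rho^2=1-b^2/s^2$ and $\tilde\rho^2=1-\tilde b^2/\tilde s^2$ lie in $[\sigma^2/4,1]$. They differ by at most $C(|b-\tilde b|+\sqrt\eta\,b^2)$. The means differ in norm by at most $|b-\tilde b|\,\|\bm w\|+|\tilde b|\,\|\bm w-\tilde{\bm w}\|$. By \eqref{eq:halt} and \eqref{eq:track}, all fits together cost $O_P(\eta n)$.

\emph{Projections.} Both kernels have covariance $\theta\bm P_\V^\perp$. Their means differ by
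\[
\bigl(a-\sqrt{1-\theta}\,a'\bigr)\bb_\perp+\bigl(\bm A-\sqrt{1-\theta}\,\bm P_\V^\perp\bigr)(\bm z'-a'\bb_\perp).
\]
By \eqref{eq:pyth} and \eqref{eq:aa}, the squared norms of the first terms sum to $O_P(\eta n+\theta^2n)$. The matrix in the second term has rank at most one and norm $O(\theta)$. Given $\mathcal G_t$, the vector it multiplies is centered with covariance $\bm C\preceq\bm I$. So the second term has expected squared norm $O(\theta^2)$. All projections together cost $O_P(\eta n/\theta+\theta n)$.

Recall that $\theta=\sqrt\eta$. There is thus a constant $C_2=C_2(\sigma,\eps)$ such that, for small $\eta$ and large $n$, the total cost is at most $\Delta=C_2\sqrt\eta\,n$ with probability at least $1-\eps/8$. Let $E$ be the intersection of this event with $E_0$.

\medskip\noindent\textbf{Step 5: repetition and selection.}
With probability at least $P(E)-\eps/8$, the inputs satisfy $P(E\mid D,\bm Y_1,f_{\bb})\ge\eps/8$. For such inputs, Lemma~\ref{lem:cm} gives
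\[
Q(E\mid D,\bm Y_1,f_{\bb})\ge q:=\exp\bigl(-8(\Delta+1)/\eps\bigr).
\]
By Lemma~\ref{lem:code}, $E$ is covered by the sets $E_c$, $c\in\mathcal C$, of its paths along which $f_{\bb}$ agrees with $c$. On $E_c$, the kernels of $Q$ are those of Algorithm~1 run with $(c,\tilde s_0^2)$. Call a candidate \emph{good} if its squared error is at most $m+\eta$. For these inputs,
\[
\sum_{c\in\mathcal C}\Pr\bigl(\text{Algorithm 1 with }(c,\tilde s_0^2)\text{ records a good candidate}\mid D,\bm Y_1\bigr)\ge q .
\]

We can now define the estimator. Run Algorithm~1 independently $\lceil n/q\rceil$ times for every $c\in\mathcal C$ and every multiple $\tilde s^2$ of $\eta$ in $[\sigma^2,2]$. Collect all candidates, add $\bm0$, and project each onto the unit ball. None of this uses $\bb$. By \eqref{eq:E0}, the resulting list $\mathcal L$ contains a good candidate with probability at least
\[
\Pr_{\bb}(\|\hat{\bb}-\bb\|^2\le m)-3\eps/8-e^{-n}.
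\]
Assumption~\ref{ass} implies $\log(M+2)=o(n)$. Hence $\log|\mathcal L|\le C_3\sqrt\eta\,n$ for large $n$, with $C_3$ independent of $\eta$.

Let $\check{\bb}$ minimize $\|\bm Y_2-\sqrt{\gamma_2}\,\bm x\|$ over $\bm x\in\mathcal L$. Write $\bm Y_2=\sqrt{\gamma_2}\bb+\bm g$, where $\bm g$ is independent of $\mathcal L$. Expanding the square gives
\[
\|\check{\bb}-\bb\|^2\le\min_{\bm x\in\mathcal L}\|\bm x-\bb\|^2+\frac4{\sqrt{\gamma_2}}\max_{\bm x\in\mathcal L}|\langle\bm g,\bm x\rangle| .
\]
With probability at least $1-1/n$, the maximum is at most $\sqrt{2\log(2n|\mathcal L|)}$. The last term is then at most $C_4\eta^{1/4}$, with $C_4$ independent of $\eta$. Choosing $\eta$ so that $\eta+C_4\eta^{1/4}\le\eps$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fp}}]
\textbf{Part 1.} Suppose a procedure attains $m_*$, and let $m'>m\ge m_*$. It then also attains $m'$. Since $\kappa<1$, for small $\eps$ and large $n$ we have
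\[
\frac{n-K}{\sigma^2+m'}+\eps n\le\frac{(1-\kappa)n}{\sigma^2+m}.
\]
Apply Theorem~\ref{thm:sim} at level $m'$, average over the prior, and let $\eps\downarrow0$ slowly with $n$. This gives $\mathsf e((1-\kappa)/(\sigma^2+m))\le m'$. As $m'>m\ge m_*$ were arbitrary, $\mathsf T(m)\le m$ for all $m\ge m_*$. Therefore $m^-\le m_*$.

\medskip\noindent\textbf{Part 2.}
By right-continuity, there are levels $\ell_0=1,\ell_1,\dots,\ell_J$ with $\ell_{j+1}>\mathsf T(\ell_j)$ and $\ell_J\le m$. For each $j<J$, choose $\ell_j'>\ell_j$ and estimators $F_j$ that attain $\ell_{j+1}$ in $\Hyb(K,\gamma^{(j)})$, where $\gamma^{(j)}=(1-\kappa)n/(\sigma^2+\ell'_j)$.

Use $K$ projections to read the first $K$ rows, which form $D$. Divide the other rows into $J$ holdout blocks of size $\lfloor\zeta n\rfloor$ and a working block $(\bm X_*,\bm y_*)$ of size $n_*$. Choose $\zeta>0$ so small that
\begin{equation}\label{eq:slack}
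\lim\frac{n_*}{(\sigma^2+\ell_j)\gamma^{(j)}}>1\qquad\text{for all }j<J .
\end{equation}

Start with $\hat{\bb}_0=\bm0$. In round $0$, request the projection along $\bm y_*$. In round $j\ge1$, request the fit along the normalized component $\bm v_j$ of $\hat{\bb}_j$ orthogonal to $\V$. Then request the projection along the new component $\bm\xi_j$ of $\bm X_*\bm v_j$. If $\hat{\bb}_j\in\V$, skip both requests and omit the corresponding terms below.

Apply Lemma~\ref{lem:seq} to the working block. By induction, $\bm w$ is parallel to each requested direction and vanishes after the projection. The answer in round $j$ is therefore $\bm z_j\sim\N(a_j\bb_\perp,\bm C)$, with
\[
a_j=\delta_j\omega_j,\qquad\delta_0:=1/s_0,\qquad\sum_{i\le j}\delta_i^2=1/s^2 .
\]
Here $\omega_j$ is, given the past, a chi variable with between $n_*-J$ and $n_*$ degrees of freedom.

The holdout block of round $j$ has not influenced $\bm v_1,\dots,\bm v_j$. Its sample means of $y^2$ and $y\langle\bm x,\bm v_i\rangle$ are available from $\bm y$ and the fits. They estimate $s_0^2$ and $b_i$ within $O_P(n^{-1/2})$. Denote the latter estimates by $\tilde b_i$. Substitute the estimates into $\sqrt{n_*}\,\delta_j$, truncating variances below at $\sigma^2/2$. This gives $\tilde a_j=a_j+O_P(1)$. With fresh Gaussian noise $\bm g$, put
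\[
\bar{\bm z}_j=\bm z_j+\tilde a_j\sum_{i\le j}\tilde b_i\bm v_i+\bm P_\V\bm g .
\]
The divergence of its conditional law from $\N(\tilde a_j\bb,\bm I)$ is at most
\begin{equation}\label{eq:idealcost}
\tfrac12(a_j-\tilde a_j)^2+\tfrac12\tilde a_j^2\sum_{i\le j}(\tilde b_i-b_i)^2+\log(1/\sigma)=O_P(1).
\end{equation}

If $\sum_{i\le j}\tilde a_i^2<\gamma^{(j)}$, give up. Otherwise take the pairs $(\tilde a_i,\bar{\bm z}_i)$ in order until the sum of the $\tilde a_i^2$ reaches $\gamma^{(j)}$. For this round, replace the last pair by $(\phi\tilde a_i,\ \phi\bar{\bm z}_i+\sqrt{1-\phi^2}\,\bm g)$, with fresh $\bm g$ and with $\phi\in(0,1]$ chosen to make the sum exactly $\gamma^{(j)}$. Summing over these pairs, set
\[
\bm Y^{(j)}=(\gamma^{(j)})^{-1/2}\sum_i\tilde a_i\bar{\bm z}_i,\qquad\hat{\bb}_{j+1}=F_j(D,\bm Y^{(j)}).
\]
The output is $\hat{\bb}_J$.

By \eqref{eq:idealcost} and Lemma~\ref{lem:cm}, it suffices to prove success in the ideal process, in which $\bar{\bm z}_j\sim\N(\tilde a_j\bb,\bm I)$ exactly. For the analysis, complete the sum by one fictitious pair of this kind whenever it falls short. Then $\sum_i\tilde a_i(\bar{\bm z}_i-\tilde a_i\bb)$ is a sum of fresh standard Gaussian vectors with predictable coefficients, whose squares add up to $\gamma^{(j)}$. Computing its characteristic function by successive conditioning shows that it is $\N(\bm0,\gamma^{(j)}\bm I)$ given $(\bb,D)$. So $(D,\bm Y^{(j)})$ has exactly the law $\Hyb(K,\gamma^{(j)})$.

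If $\hat{\bb}_j$ attains $\ell_j$, then $s^2\le\sigma^2+\ell_j$ with probability tending to one. Since $\sum_{i\le j}\tilde a_i^2=n_*/s^2+O_P(\sqrt n)$, condition \eqref{eq:slack} shows that the fictitious pair is needed with vanishing probability. Hence $\hat{\bb}_{j+1}$ attains $\ell_{j+1}$. Induction on $j$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:aon}}]
\textbf{Part 1.} Let $(\bm X,\bm\epsilon)$ now denote the design and noise of $D$. Write $\bm Y=\sqrt\gamma\bb+\bm g$, and let $S$ be the true support. Consider a competitor $\bb'$ that misses $xk$ active variables, and let $\bb'_S$ be its restriction to $S$. Both $\bm d=\bb-\bb'_S$ and $\bb'-\bb'_S$ have squared norm $xh$.

Condition on $\bb$, $\bm\epsilon$, and the parts of $\bm X$ and $\bm g$ indexed by $S$. A Gaussian integral shows that the likelihood ratio of $\bb'$ against $\bb$ has conditional expectation
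\[
\Bigl(1+\frac{xh}{\sigma^2}\Bigr)^{-K/2}
\exp\Bigl(-\frac{\gamma xh}2-\sqrt\gamma\langle\bm g,\bm d\rangle+\frac{\|\bm\epsilon\|^2}2-\frac{\|\sigma\bm\epsilon+\bm X\bm d\|^2}{2(\sigma^2+xh)}\Bigr).
\]
There are $2^k$ choices of $\bm d$. The last two terms in the exponent are each half of a $\chi^2_K$ variable. By a union bound, the last three terms sum to $O_P(\sqrt{k\Hc}+k)=o_P(\Hc)$, uniformly in $\bm d$.

Concavity gives $\log(1+xh/\sigma^2)\ge x\Lambda$. By Markov's inequality, the conditional probability that $\bb'$ is at least as likely as $\bb$ is at most $\exp(-xI\Hc+o_P(\Hc))$. The number of such competitors is at most
\begin{equation}\label{eq:shell}
2^k\binom p{xk}\le\exp(x\Hc+2k).
\end{equation}
Since $I>1$, the union bound over all $x\ge\lambda$ tends to zero in probability for each fixed $\lambda>0$.

\medskip\noindent\textbf{Part 2.} Let $\bm Y_t$ have precision $t\Hc$. Let $G(t)$ be the mutual information between $\bb$ and $(D,\bm Y_t)$, divided by $\Hc$. Put $\psi(t)=\E\|\E[\bb\mid D,\bm Y_t]\|^2$, which is nondecreasing in $t$.

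The I--MMSE identity \cite{GSV} states that, for an input with finite second moment, the derivative of the mutual information with respect to the precision is half the minimum mean squared error. Applied conditionally on $D$, it gives $G'(t)=(h-\psi(t))/2$. Each response has variance one and noise variance $1-h$, so $G(0)\le K\Lambda/(2\Hc)$.

Let $t_0=\lim\gamma/\Hc$ and $t_c=t_0+2(1-I)/h>t_0$. Integrating, we obtain
\[
G(t)\le1+\frac h2(t-t_c)-\frac12\int_0^t\psi+o(1).
\]
For $t>t_c$, part~1 and \eqref{eq:shell} show that the conditional entropy of $\bb$ given $(D,\bm Y_t)$ is $o(\Hc)$. The entropy of $\bb$ is $\log\binom pk\ge\Hc$, so $G(t)\ge1-o(1)$. Consequently,
\[
(t_c-t_0-o(1))\,\psi(\gamma/\Hc)\le\int_0^t\psi\le h(t-t_c)+o(1).
\]
Letting $t\downarrow t_c$ gives $\psi(\gamma/\Hc)\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sparse}}]
\textbf{Part 1.} Read the first $K$ rows. If $K=n$, apply Lemma~\ref{lem:aon} with $\gamma=0$. Otherwise, request the projection along the normalized vector $\bm y_*/\|\bm y_*\|$ of remaining responses. Since $s_0=1$, the answer is $\N(\|\bm y_*\|\bb,\bm I-\bb\bb^\top)$ given $\bm y_*$. Its divergence from $\N(\sqrt{n-K}\bb,\bm I)$ is $O_P(1)$. Select the maximum likelihood support for $\Hyb(K,n-K)$. It has size $k$, and by Lemmas~\ref{lem:aon} and~\ref{lem:cm} it misses $o(k)$ active variables in probability.

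\medskip\noindent\textbf{Part 2.} Condition \textbf{(S)} holds, because $k\log(e+M/k)=o(\Hc)$ and $n\asymp\Hc$. Suppose that, along a subsequence, $\mathrm{TPP}(1-\mathrm{FDP})\ge\lambda$ with probability at least $\lambda>0$. This remains true if $\lambda$ is decreased.

Let $\bm v$ be the normalized indicator vector of the selected set, or zero if the set is empty. Then $\langle\bm v,\bb\rangle=\sqrt{h\,\mathrm{TPP}(1-\mathrm{FDP})}$. So $\hat{\bb}=\sqrt{h\lambda}\,\bm v$ has squared error at most $m=h(1-\lambda)$ with probability at least $\lambda$.

Apply Theorem~\ref{thm:sim} with this $m$ and with $\eps=h\lambda/2$. The precision is $\gamma=(n-K)/(1-h\lambda)+\eps n$. For small $\lambda$, the index $I$ of Lemma~\ref{lem:aon} is less than one. We obtain an estimator $\check{\bb}$ in $\Hyb(K,\gamma)$ whose squared error is at most $h-h\lambda/2$ with probability at least $\lambda/2$.

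Project $\check{\bb}$ onto the nonnegative part of the unit ball, which does not increase its error. Then $\langle\check{\bb},\bb\rangle$ is always nonnegative, and it is at least $h\lambda/4$ on the event just described. Therefore
\[
\frac{h\lambda^2}8\le\E\langle\check{\bb},\bb\rangle\le\E\bigl\|\E[\bb\mid D,\bm Y]\bigr\|,
\]
which contradicts Lemma~\ref{lem:aon}. The claim about power follows from $\mathrm{TPP}\le\mathrm{TPP}(1-\mathrm{FDP})+\mathrm{FDP}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
The function $K\mapsto(n-K)h+K\Lambda$ is strictly increasing and equals $2\Hc$ at $K^\star$. For the stated range of $\nu$, the ratio $K^\star/n$ converges to a point of $(0,1)$.

For sufficiency, apply part~1 of Theorem~\ref{thm:sparse} with $K=\min\{n,\lfloor(1+\eps/2)K^\star\rfloor\}$. For necessity, a procedure with at most $K=\lfloor(1-\eps)K^\star\rfloor$ products in total is a $(K,K)$-procedure. Since $K/k=O(\log(p/k))$, part~2 applies.
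\end{proof}

\end{document}
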